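# Nested Sales: Tight Revenue Guarantees for Intertemporal Price Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm commits to a price sequence for a stationary stream of customers, each of whom considers the lowest price within her patience window. Besbes and Lobel (2015) observed numerically that optimal policies in this model often resemble *nested sales*. We ask how much revenue the pattern guarantees. We formalize it by repeated halving: the deepest discount ends the cycle, the next falls at the midpoint, the next at the quarter points, and so on, with one price per tier. For every joint distribution of patience and valuation, the best such policy earns at least a fraction $\log_2(1/\sigma)=0.7996\ldots$ of the optimal long-run revenue, where $\sigma\in(1/2,2/3)$ solves $3\sigma-3\ln\sigma=2+2\ln 2$. If the cycle length must be a power of two, so that sale dates can be fixed without knowing demand, the guarantee is $2/3$. Both constants are exact worst-case ratios over all instances. The number of prices used is logarithmic in the maximum patience, and this order is necessary for any constant guarantee.

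*Keywords:* intertemporal pricing; strategic customers; nested sales; power-of-two policies; worst-case analysis

## 1. Introduction

Many retailers organize promotions as a hierarchy. A yearly clearance is accompanied by a midyear event, by milder quarterly sales, and by small offers in between. Such a calendar is easy to announce and to operate, because its dates follow a regular rhythm and all events of the same rank carry the same discount. But customers' willingness to wait need not follow that rhythm, and it may be related to their willingness to pay in complicated ways. How much can the firm lose by insisting on a regular hierarchy?

The model of Besbes and Lobel (2015) is a natural place to ask. They prove, for finite price sets or Lipschitz valuation distributions, that some optimal policy has a cycle no longer than twice the maximum patience. They also show that monotone cycles guarantee no positive fraction of the optimal revenue (their Proposition 7). The optimal policies they compute typically display nested sales, and their Proposition 4 places the second-lowest price near the middle of a long cycle. These findings do not say whether nested sales perform well in general or whether, like monotone cycles, they can fail completely. We determine their worst-case performance exactly.

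**Main Contributions.** Throughout, a nested sales policy is one obtained by repeatedly halving a cycle, with one price per tier (Definition 1).

(1) The worst-case ratio of the best nested sales policy to the optimal policy is $c^*=0.7996\ldots$ (Theorem 1).

(2) When the cycle length is restricted to powers of two, the worst-case ratio is $2/3$ (Theorem 2). One timetable therefore serves all markets, and only the depth of each tier depends on demand.

(3) Nested sales lose nothing when the customers' window lengths differ by powers of two (Proposition 1).

(4) Logarithmically many prices suffice for these guarantees, and no class of policies achieves a constant guarantee with a smaller order (Proposition 2).

The guarantees come from a matching principle. From an arbitrary cyclic policy we build a lottery over nested price hierarchies, under which each customer sees the prices that the original policy offered to someone slightly more or less patient. Tightness in Theorem 1 needs a different idea, because the firm may adapt its cycle length to the instance. We combine markets recursively across time scales and differentiate the value function of the resulting extremal problem.

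**Related Literature.** Intertemporal price discrimination goes back to Stokey (1979), and price cycles driven by new arrivals to Conlisk et al. (1984). The closest work to ours is Besbes and Lobel (2015). The trapezoids in our proof of Lemma 3 are the coefficients $t_{n,k,w}$ of their dynamic program. Later papers vary the model. Liu and Cooper (2015) and Lobel (2020) consider customers who take the first acceptable price, Araman and Fayad (2021) allow valuations to change, and Chen et al. (2023) randomize promotions. Guarantees for simple policies are known in other settings, including limited inventory (Chen and Farias 2018) and peak-end demand (Cohen-Hillel et al. 2023). We know of no earlier constant guarantee for nested sales under general demand.

Our two theorems parallel the 98% and 94% guarantees of Roundy (1985) for power-of-two inventory policies with a free and a fixed base period. Choosing the base at random is a standard device in that literature (Teo and Bertsimas 2001), and we borrow it. Those analyses round the reorder intervals of a convex relaxation. Here revenue curves are arbitrary, and each sale diverts customers from the others. Studying a sharp constant through a concave value function is in the spirit of Burkholder (1984).

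**Proofs.** All proofs are in the appendix.

## 2. Model

We use the model of Besbes and Lobel (2015). In each period, a mass $\gamma_w$ of customers with patience $w\in\{0,\dots,S\}$ arrives. A fraction $\bar F_w(p)$ of them value the product at $p$ or more. The firm commits to a sequence $\mathbf p=(p_t)_{t\ge1}$ with values in a nonempty closed set $\mathcal D\subseteq[0,\bar V]$.

We index customers by their *window* $\ell=w+1\in\{1,\dots,N\}$, where $N=S+1$. A customer arriving in period $t$ faces the *effective price* $\min\{p_t,\dots,p_{t+\ell-1}\}$ and buys if her valuation is at least this price. Writing $r_\ell(p)=\gamma_{\ell-1}\,p\,\bar F_{\ell-1}(p)$, the long-run revenue is

$$R(\mathbf p)=\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\sum_{\ell=1}^N r_\ell\big(\min\{p_t,\dots,p_{t+\ell-1}\}\big).$$

Let $R^*=\sup_{\mathbf p}R(\mathbf p)$. This supremum is unchanged if taken over cyclic policies: repeating the first $n$ prices of a policy preserves its effective prices in the first $n-S$ periods of each cycle.

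**Definition 1.** A *nested sales policy* is specified by an integer cycle length $T\ge1$ and prices $q_0\le q_1\le\dots\le q_J$ in $\mathcal D$, where $J=\lceil\log_2T\rceil$. It charges $p_t=q_j$, where $j\ge0$ is the smallest integer such that $(t-1,t]$ contains a multiple of $T/2^j$. It is a *power-of-two policy* if $T$ is a power of two.

For $T=6$ and $T=8$, the cycles are

$$(q_3,q_2,q_1,q_3,q_2,q_0)\qquad\text{and}\qquad(q_3,q_2,q_3,q_1,q_3,q_2,q_3,q_0).$$

Let $R^{\rm nest}$ and $R^{\rm pow}$ be the suprema of $R$ over the two classes. Worst-case ratios are infima over all instances with $R^*>0$, with $S$ unrestricted.

**Discussion of the Assumptions.** Besbes and Lobel use the term nested sales descriptively. Definition 1 is our formalization, and it is a strict one. Its guarantees extend to any broader definition, whereas the tightness statements concern this class. The guarantees use only that the functions $r_\ell$ are bounded and nonnegative.

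Besbes and Lobel (2015, §6) also show that their stockpiling model has the same optimal value and gives every cyclic policy the same revenue. All our results therefore hold in that model, with $S$ the largest storage capacity.

## 3. Effective Price Distributions

### 3.1. Price Ladders

If sales occur every $h$ units of time, a window of length $\ell$ contains one with frequency $\min\{1,\ell/h\}$. It contains such a sale but none of the deeper sales held every $2h$ units with frequency $K(\ell/h)$, where

$$K(z)=\min\{1,z\}-\min\{1,z/2\}=\tfrac12\min\{z,2-z\}^+ .$$

For $\beta>0$, consider the grid $\beta2^{\mathbb Z}=\{\beta2^j:j\in\mathbb Z\}$. By telescoping, $\sum_hK(\ell/h)=1$ over any such grid.

A *ladder* with base $\beta$ is a nonincreasing map $q:\beta2^{\mathbb Z}\to\mathcal D$ with finite range. We say that window $\ell$ *faces* the price distribution $\sum_hK(\ell/h)\delta_{q(h)}$, and we define

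$$W(q)=\sum_{\ell=1}^N\sum_{h\in\beta2^{\mathbb Z}}K(\ell/h)\,r_\ell(q(h)).$$

**Lemma 1.** *(a) The revenue of a nested sales policy is $W(q)$, where $q(T2^{-j})=q_j$ and $q$ is extended as a constant at both ends.*

*(b) For every ladder $q$, some nested sales policy with $N\le T<2N$ earns at least $W(q)$. If the base is $1$, then $T$ can be taken to be a power of two.*

We may therefore work with real bases, and $\lceil\log_2N\rceil+2$ prices always suffice.

### 3.2. A Matching Principle

Fix a cyclic policy $\mathbf p$ with period $T_0$, extended to all integer dates. Let $U$ be uniform on $[0,T_0)$. For real $x>0$, let $\mu_x$ be the distribution of $\min\{p_t:U<t\le U+x\}$, where an empty minimum is the highest price in $\mathbf p$. Then

$$R(\mathbf p)=\sum_{\ell=1}^N\int r_\ell\,d\mu_\ell. \tag{1}$$

For a random ladder, the distribution faced by a window means the average over the ladder's realizations.

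**Lemma 2 (Matching).** *Let $s>0$.*

*(a) For every $\beta$, there is a random ladder with base $\beta$ such that, for every grid point $h$ and every $x\in[1,2]$, window $xh$ faces $(2-x)\mu_{sh}+(x-1)\mu_{2sh}$.*

*(b) There is a random ladder, with a random base, under which every window $\ell$ faces*
$$\frac1{\ln2}\int_{s\ell}^{2s\ell}\mu_x\,\frac{dx}x .$$

With $s=1$, part (a) reproduces the original distributions at all grid points simultaneously. This has an immediate consequence.

**Proposition 1.** *Suppose that the ratio of any two windows with positive customer mass is an integer power of two. Then $R^{\rm nest}=R^*$.*

In general, window $\ell$ faces $\mathbb E\mu_X$ for a random window $X$ comparable to $\ell$. The next lemma controls the loss by a test that does not involve $\mathbf p$.

**Lemma 3 (Domination).** *Let $\ell\ge1$, let $c>0$, and let $X$ be a positive random variable such that*
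$$H(a):=\int_0^a\big[\mathbb P(y<X\le y+\ell)-c\big]\,dy\ \ge0\qquad\text{for all }a\in[0,\ell]. \tag{2}$$
*Then $\mathbb E\mu_X\ge c\,\mu_\ell$ as measures.*

Condition (2) is preserved when $X$ and $\ell$ are rescaled together. If it holds for every window, then every class of customers meets every price at least $c$ times as often as under $\mathbf p$. This is why the valuation distributions play no role.

## 4. Performance of Nested Sales

### 4.1. The Worst-Case Ratio

Let $\sigma\approx0.57449$ be the unique solution in $(1/2,2/3)$ of $3\sigma-3\ln\sigma=2+2\ln2$. Equivalently,

$$2\int_\sigma^{2\sigma}K(z)\frac{dz}z=2-3\sigma+2\ln(2\sigma)=\ln(1/\sigma). \tag{3}$$

**Theorem 1.** *The worst-case ratio of nested sales is*
$$\inf\frac{R^{\rm nest}}{R^*}=c^*:=\log_2(1/\sigma)=0.7996\ldots$$

The lower bound uses Lemma 2(b) with $s=\sigma$. This choice balances two kinds of sales that the original policy may contain. For a sale held very close to a deeper one, the share of its customers that is retained can be as low as $\log_2(1/\sigma)$. For a sale midway between two deeper ones, it can be as low as the left side of (3) divided by $\ln2$.

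### 4.2. Tightness

We use instances in which valuations are so far apart that each segment contributes only when it pays its own valuation. This is the familiar equal-revenue construction. It is convenient to describe its limit in continuous time.

A *stylized market* $\mathcal L$ is a finite list of segments in increasing order of valuation. Segment $i$ has a real window $\ell_i>0$ and a weight $y_i>0$.

A *schedule* is a jointly stationary family of random sets of dates $A_i\subset\mathbb R$, each with finite expected number of points per unit time. The set $A_i$ holds the dates on which the valuation of segment $i$ is charged. Segment $i$ is *served* in the window $(t,t+\ell_i]$ if that window meets $A_i$ and misses $A_1,\dots,A_{i-1}$. The value of the schedule is $\sum_iy_i\,\mathbb P(i\text{ is served in }(0,\ell_i])$. Let $v(\mathcal L)$ be the supremum of these values.

An *assignment* at base $\beta$ is a nonincreasing map $h\mapsto i(h)$ from a subset of $\beta2^{\mathbb Z}$ to the segments. The *profile* of the market is

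$$P_{\mathcal L}(\beta)=\sup_{\text{assignments}}\ \sum_hy_{i(h)}K(\ell_{i(h)}/h).$$

It satisfies $P_{\mathcal L}(2\beta)=P_{\mathcal L}(\beta)$ and is unchanged when all windows are multiplied by a power of two.

**Lemma 4.** *For every stylized market, $P_{\mathcal L}$ is continuous, and*
$$\inf\frac{R^{\rm nest}}{R^*}\le\frac{\max_\beta P_{\mathcal L}(\beta)}{v(\mathcal L)},\qquad\inf\frac{R^{\rm pow}}{R^*}\le\frac{P_{\mathcal L}(1)}{v(\mathcal L)}.$$

Let $\mathcal C$ be the separable Banach space of continuous functions on $(0,\infty)$ with $f(2\beta)=f(\beta)$, under the supremum norm. Write $\langle f\rangle=\int_0^1f(2^u)\,du$. For strictly positive $f\in\mathcal C$, define

$$\Psi(f)=\sup\{v(\mathcal L):P_{\mathcal L}\le f\}.$$

By Lemma 4, tightness follows once we show that $\Psi(1)\ge1/c^*$.

An unrestricted policy can pursue different segments in different parts of its cycle, whereas a ladder repeats the same finer prices everywhere. The next definition isolates this advantage.

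**Definition 2.** A *template* consists of a stylized market $\mathcal B$, a schedule for it with value $v_0$, prefixes $\mathcal B_1\subseteq\dots\subseteq\mathcal B_n=\mathcal B$ of its list, and disjoint random open sets $E_1,\dots,E_n\subset\mathbb R$ such that:

- the sets $E_j$ are jointly stationary with the schedule and contain none of its dates;
- $\mathbb P(0\in E_j)=1/n$ for every $j$;
- every window in which a segment outside $\mathcal B_j$ is served is disjoint from $E_j$.

We write $\Pi_j$ for the profile of $\mathcal B_j$ and $\bar\Pi=\frac1n\sum_j\Pi_j$. Note that $\Pi_1\le\dots\le\Pi_n$.

**Lemma 5 (Composition).** *The function $\Psi$ is finite, nondecreasing, positively homogeneous, concave, and continuous. For every template and every $f\in\mathcal C$ with $f>\Pi_n$,*
$$\Psi(f)\ge v_0+\frac1n\sum_{j=1}^n\Psi(f-\Pi_j). \tag{4}$$

**Lemma 6.** *For every $\varepsilon>0$, there is a template with $v_0>0$ and $\langle\bar\Pi\rangle\le(c^*+\varepsilon)v_0$.*

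The template halves its cycle many times and then runs a monotone markdown in each remaining interval. It thus uses exactly the two kinds of sales balanced in (3). Linearizing (4) at a point where $\Psi$ is differentiable removes the firm's advantage from choosing the base and completes the proof of Theorem 1.

## 5. Fixed Timetables and the Number of Prices

In a power-of-two policy, the price in period $t$ is a nonincreasing function of the largest power of two dividing $t$. The ranking of the dates can therefore be announced before anything is known about demand.

**Theorem 2.** *The worst-case ratio of power-of-two policies is*
$$\inf\frac{R^{\rm pow}}{R^*}=\frac23 .$$

The lower bound uses Lemma 2(a) with a suitably randomized $s$. In the matching examples, each patience level has a single valuation, more patient customers value the product less, and the windows are near two-thirds of successive powers of two.

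The number of tiers cannot be reduced by more than a constant factor, even if the timing of sales is unrestricted.

**Proposition 2.** *Let $N=2^n$ and $\varepsilon>0$. There is an instance with maximum window $N$ in which, for every $k$, every policy with at most $k$ distinct prices earns at most $(1+\varepsilon)\frac{2k}{n+2}R^*$.*

**Computing the Best Ladder.** Suppose that $\mathcal D$ is finite and sorted. Given prefix sums of $r_\ell(p)$ and $\ell r_\ell(p)$ in $\ell$, each coefficient $\sum_\ell K(\ell/h)r_\ell(p)$ takes constant time to evaluate. For fixed $T$, a recursion over the tiers with running maxima then finds the best ladder in $O(|\mathcal D|\log 2N)$ operations. By Lemma 1, the best power-of-two policy takes $O(|\mathcal D|N)$ operations in total, and the best nested sales policy takes $O(|\mathcal D|N\log 2N)$. The exact algorithm of Besbes and Lobel takes $O(|\mathcal D|N^2)$.

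## 6. Conclusions

In the stationary model with commitment, repeated halving secures just under 80% of the optimal revenue for every demand specification. It secures two-thirds when the dates are fixed in advance. Neither constant can be improved.

Our worst cases require large patience ranges and widely separated valuations, and those for Theorem 1 come from an existence argument. We have not determined the ratios for a given $S$ or for restricted demand families, where they may be higher. It also remains open how much is gained by dividing intervals into varying numbers of equal parts.

## Appendix. Proofs

**Proof of Lemma 1.** (a) Let $h=T2^{-j}$ with $0\le j\le J$. The periods $t+1,\dots,t+\ell$ include one of tier at most $j$ exactly when $(t,t+\ell]$ contains a multiple of $h$. This always happens if $h\le\ell$. If $h>\ell$, each multiple lies in exactly $\ell$ such windows with integer $t$, and no window contains two. The frequency is therefore $\min\{1,\ell/h\}$.

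Taking differences gives weight $K(\ell/h)$ to tier $j\ge1$. Tier $0$ has weight $\min\{1,\ell/T\}=\sum_{h\ge T}K(\ell/h)$. Grid points below $T2^{-J}$ are at most $1/2$ and have zero weight.

(b) Keep the price attached to each grid index fixed and vary the base. Then $W$ is affine in $1/\beta$ between consecutive points of $\{2^j/\ell:j\in\mathbb Z,\ 1\le\ell\le N\}$. Moving to the better endpoint, we may assume that the grid contains an integer $\ell\le N$. No move is needed if $\beta=1$.

The smallest grid point $T\ge N$ is now an integer below $2N$. For $h\ge T$ and every window, $K(\ell/h)=\ell/(2h)$. Replace all prices $q(h)$ with $h\ge T$ by the one among them that maximizes $\sum_\ell\ell r_\ell(\cdot)$. This preserves monotonicity and does not decrease $W$. By (a), the policy with $q_j=q(T2^{-j})$ earns the resulting value. □

**Proof of Lemma 2.** Let $\bar p$ be the highest price in $\mathbf p$. For each price $p<\bar p$ that is used, the dates with price at most $p$ divide the line into gaps. Let $G_p$ be the length of the gap containing $U$, and set $G_{\bar p}=0$. Then $G_p$ is nonincreasing in $p$.

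For $L>0$, define $Q(L)=\min\{p:G_p\le L\}$ and let $\nu_L$ be its distribution. The random function $Q$ is nonincreasing. The position of $U$ within its gap is uniform, so

$$\mu_x([0,p])=\mathbb E\min\{1,x/G_p\}=\int_x^\infty\mathbb P(G_p\le L)\frac{x}{L^2}\,dL,$$

with $x/0=\infty$. Since $G_p\le L$ exactly when $Q(L)\le p$,

$$\mu_x=\int_x^\infty\nu_L\,\frac{x}{L^2}\,dL. \tag{5}$$

(a) Let $Z$ be independent of $U$, with density $2s/z^2$ on $[s,2s]$, and set $q(h)=Q(Zh)$. By (5), $q(h)$ has distribution $2\mu_{sh}-\mu_{2sh}$.

Fix $h$ and write $\mu^i=\mu_{2^ish}$. Window $xh$ puts weight $1-x/2$ on $h$, weight $x2^{-i-1}$ on $2^ih$ for $i\ge1$, and no weight below $h$. It therefore faces

$$\Big(1-\frac x2\Big)(2\mu^0-\mu^1)+x\sum_{i\ge1}\Big(\frac{\mu^i}{2^i}-\frac{\mu^{i+1}}{2^{i+1}}\Big)=(2-x)\mu^0+(x-1)\mu^1 .$$

(b) Let $\log_2\beta$ be uniform on $[0,1)$ and independent of $U$, and set $q(h)=Q(2sh)$. Window $\ell$ faces

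$$\frac1{\ln2}\int_0^\infty K(\ell/h)\,\nu_{2sh}\frac{dh}h=\frac1{\ln2}\int_0^\infty\frac{\min\{L,2s\ell\}-\min\{L,s\ell\}}{L^2}\,\nu_L\,dL .$$

Substituting (5) into the expression in the lemma and exchanging the integrals gives the same measure. □

**Proof of Proposition 1.** Choose a grid containing all windows with positive mass. For any cyclic $\mathbf p$, Lemma 2(a) with $s=x=1$, together with (1), gives a random ladder with $\mathbb EW=R(\mathbf p)$. Lemma 1(b) yields $R^{\rm nest}\ge R(\mathbf p)$. Take the supremum over $\mathbf p$. □

**Proof of Lemma 3.** List the dates of one cycle as $t_1,\dots,t_{T_0}$, in nondecreasing order of price. Let $D_i=\{t_1,\dots,t_i\}+T_0\mathbb Z$ and $D_0=\emptyset$. The window $(U,U+x]$ meets $D_i$ with probability $T_0^{-1}\sum_g\min\{x,g\}$, where $g$ runs over the gap lengths of $D_i$ in one cycle.

Let $\tau_i(x)/T_0$ be the probability that the window meets $D_i$ but not $D_{i-1}$. Then $\tau_1(x)=\min\{x,T_0\}$. If $t_i$ splits a gap into parts $b$ and $b'$, then

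$$\tau_i(x)=\min\{x,b\}+\min\{x,b'\}-\min\{x,b+b'\}=\min\{x,b,b',b+b'-x\}^+ .$$

Moreover, $\mu_x\ge T_0^{-1}\sum_i\tau_i(x)\delta_{p_{t_i}}$, with equality for $x\ge1$. It suffices to prove $\mathbb E\tau_i(X)\ge c\,\tau_i(\ell)$.

Suppose that $a=\tau_i(\ell)>0$. Then $a\le\ell$, and the formulas for $\tau_i$ give

$$\tau_i(x)\ge\min\{x,a,\ell+a-x\}^+=\int_0^a\mathbf 1\{y<x\le y+\ell\}\,dy. \tag{6}$$

Taking expectations and using (2) yields $\mathbb E\tau_i(X)\ge ca$. □

For later use, the identity in (6) with $a=\ell$ gives

$$H(\ell)=\mathbb E\min\{X,2\ell-X\}^+-c\ell. \tag{7}$$

**Proof of Theorem 1: Lower Bound.** Apply Lemma 2(b) with $s=\sigma$. After rescaling to $\ell=1$, the variable $X$ has density $1/(x\ln2)$ on $[\sigma,2\sigma]$. We check (2) with $c=c^*$.

For $y\le\sigma$, the integrand is at least $\mathbb P(X\le1)-c^*=0$. For $y\ge\sigma$, we have $y+1\ge2\sigma$, so the integrand equals $\mathbb P(X>y)-c^*$ and is nonincreasing. Thus $H$ is nonnegative on $[0,\sigma]$ and concave on $[\sigma,1]$. By (7) and (3), $H(1)=2\,\mathbb EK(X)-c^*=0$. Hence (2) holds.

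Lemma 3 and (1) give $\mathbb EW\ge c^*R(\mathbf p)$. Lemma 1(b) and a supremum over cyclic $\mathbf p$ give $R^{\rm nest}\ge c^*R^*$. □

**Proof of Lemma 4.** Changing the windows from $\ell_i$ to $\ell_i'$ and the base from $\beta$ to $\beta'$ changes the profile by at most

$$\sum_iy_i\sum_{j\in\mathbb Z}\big|K(2^j\ell_i/\beta)-K(2^j\ell_i'/\beta')\big|.$$

Because $K$ is Lipschitz and vanishes beyond $2$, this tends to zero uniformly as the ratios $\ell_i\beta'/(\ell_i'\beta)$ tend to one. In particular, profiles are continuous.

Suppose that $\mathcal L$ has $n$ segments. Take a large power of two $\Lambda$ and a large $M$. Form an instance with $\mathcal D=\{M,\dots,M^{n+1}\}$ in which segment $i$ has window $\lceil\Lambda\ell_i\rceil$, valuation $M^i$, and mass $y_iM^{-i}$. Segments with the same window are pooled. Segment $i$ yields $y_i$ at effective price $M^i$ and at most $y_i/M$ at any other price.

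Let $\mathcal L'$ be $\mathcal L$ with windows $\lceil\Lambda\ell_i\rceil/\Lambda$. A ladder defines an assignment for $\mathcal L'$ by sending $h/\Lambda$ to $i$ whenever $q(h)=M^i$ and $i\le n$. By Lemma 1(a), a nested sales policy with cycle length $T$ therefore earns at most

$$P_{\mathcal L'}(T/\Lambda)+\sum_iy_i/M .$$

If $T$ is a power of two, the first term is $P_{\mathcal L'}(1)$.

Conversely, take any schedule. Set $p_t=M^i$ for the least $i$ such that $A_i$ meets $((t-1)/\Lambda,t/\Lambda]$, and set $p_t=M^{n+1}$ if there is none. This price sequence is stationary. By the ergodic theorem, its expected long-run revenue equals its expected revenue from one period's arrivals. Hence $R^*$ is at least the value of the schedule in $\mathcal L'$. Since dates have finite intensity, this value converges to the value in $\mathcal L$ as $\Lambda\to\infty$. Let $\Lambda,M\to\infty$ and take the supremum over schedules. □

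**Proof of Lemma 5.** Lemma 4 and the lower bound in Theorem 1 give $\Psi(f)\le(\max f)/c^*$. Monotonicity is clear, and homogeneity follows by scaling weights. These two properties imply continuity, since $(1-\varepsilon)f\le g\le(1+\varepsilon)f$ implies the same inequalities between $\Psi(f)$ and $\Psi(g)$.

For concavity, it suffices to prove superadditivity. Given two markets, append the second to the first after dividing its windows by a large power of two. The new profile is at most the sum of the old profiles, because an assignment splits into two assignments. Run independent schedules for the two markets, compressing the second by the same factor. The first market is unaffected. A window of the second meets a date of the first with probability tending to zero. The values therefore add in the limit.

We now prove (4). Choose markets $\mathcal L_j$ with profiles at most $f-\Pi_j$, and schedules for them with values $v_j$. Let $Y$ be the total weight of these markets. Fix an integer $m$, and let $\theta\to\infty$ through powers of two.

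*Step 1: The combined market.* For $d=1,\dots,m$, let $\mathcal L_{j,d}$ be $\mathcal L_j$ with weights divided by $m$ and windows multiplied by $\theta^{-3d}$. Call the concatenation $\mathcal L_{j,1},\dots,\mathcal L_{j,m}$ *block $j$*. Insert the blocks into $\mathcal B$ in increasing order of $j$, placing block $j$ after $\mathcal B_j$ and before the remaining segments of $\mathcal B$.

*Step 2: Its value.* Run the template's schedule. For each $\mathcal L_{j,d}$, run an independent copy of the schedule of $\mathcal L_j$, with time multiplied by $\theta^{-3d}$, and keep only its dates in $E_j$.

A segment of $\mathcal B$ is served whenever it was before. Indeed, block $j$ precedes only those segments of $\mathcal B$ that lie outside $\mathcal B_j$, and the windows in which they are served miss $E_j$.

A segment of $\mathcal L_{j,d}$ is served if three independent events occur: its window lies in $E_j$; the window misses the dates of the copies $d'<d$ in block $j$; and it is served in its own copy. The first event has probability at least $1/n-o(1)$, and the second has probability $1-o(1)$. The total value is therefore at least

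$$v_0+\frac1n\sum_jv_j-o(1).$$

*Step 3: Its profile.* Fix a base $\beta$ and an assignment. Consider the disjoint bands $I_d=[\theta^{-3d-1},\theta^{-3d+1}]$ for $d=0,\dots,m$. Associate $I_0$ with the segments of $\mathcal B$, and $I_d$ with those of $\mathcal L_{1,d},\dots,\mathcal L_{n,d}$.

For a window $\ell\theta^{-3d}$ and large $\theta$, grid points below $I_d$ have zero weight $K$, and those above $I_d$ have total weight at most $\ell/\theta$. We may thus delete every grid point that lies outside the band of its assigned segment. The loss is $o(1)$, uniformly in the base and the assignment.

As $h$ decreases, the block containing $i(h)$ can only increase. Hence at most $n-1$ of the bands $I_1,\dots,I_m$ involve more than one block. Deleting these bands loses at most $(n-1)Y/m$.

Let $j_0$ be the first block still in use, with $j_0=n$ if there is none. By monotonicity, the points of $I_0$ are assigned within $\mathcal B_{j_0}$, so they contribute at most $\Pi_{j_0}(\beta)$. Each other band still in use involves a single block $j\ge j_0$ and contributes at most

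$$\frac{f(\beta)-\Pi_j(\beta)}m\le\frac{f(\beta)-\Pi_{j_0}(\beta)}m .$$

The combined profile is therefore at most $f+(n-1)Y/m+o(1)$.

Let $\theta\to\infty$ and then $m\to\infty$. Continuity gives $\Psi(f)\ge v_0+\frac1n\sum_jv_j$. Taking suprema over the markets $\mathcal L_j$ and their schedules proves (4). □

**Proof of Lemma 6.** Set

$$\kappa=\frac\sigma{1-\sigma}\in(1,2),\qquad\rho=\frac\kappa2,\qquad\lambda=\frac1{2\sigma},\qquad x_j=1-\frac jn\quad(0\le j\le n).$$

*Step 1: The template.* The market $\mathcal B$ begins with *halving segments* $k=n,n-1,\dots,0$, with windows $2^k$ and weights $\rho^k$. These are followed by *markdown segments* $j=1,\dots,n-1$, with windows $x_j$ and weights $x_j^\kappa$. The prefix $\mathcal B_j$ ends with markdown segment $\min\{j,n-1\}$.

Give halving segment $k$ the dates $2^k\mathbb Z$, give markdown segment $j$ the dates $x_j+\mathbb Z$, and let $E_j=(x_j,x_{j-1})+\mathbb Z$. Shift everything by a common variable uniform on $[0,2^n)$.

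Halving segment $k<n$ is served with probability $1/2$, and segment $n$ is always served. Before the shift, markdown segment $j$ is served exactly when its window starts in $[0,1/n)+\mathbb Z$. Such windows lie in $(0,x_{j-1})+\mathbb Z$ and so miss $E_1,\dots,E_{j-1}$. We thus have a template. As $n\to\infty$,

$$v_0\to v_\infty:=\frac1{2(1-\rho)}+\int_0^1x^\kappa\,dx=\frac1{2(1-\rho)}+1-\sigma .$$

*Step 2: An envelope.* For $g\in[0,1]$, define

$$V_g(h)=\max\Big\{\max_{k\ge0}\rho^kK(2^k/h),\ \max_{g\le x\le1}x^\kappa K(x/h)\Big\}.$$

Ignoring the monotonicity of assignments gives $\Pi_j(\beta)\le\sum_{h\in\beta2^{\mathbb Z}}V_{x_j}(h)$. Hence

$$\langle\Pi_j\rangle\le\frac1{\ln2}\int_0^\infty V_{x_j}(h)\frac{dh}h. \tag{8}$$

Two comparisons identify $V_g$. First, $x^\kappa K(x/h)$ increases up to $x=2h\kappa/(\kappa+1)=2\sigma h$ and is nonincreasing thereafter. Second, for $0<z<2$, we have $\rho K(2z)\ge K(z)$ exactly when $z\le\sigma$. To see this, note that the inequality reads $\kappa\ge1$ for $z\le1/2$, reads $\kappa(1-z)\ge z$ for $1/2\le z\le1$, and fails for $z\ge1$.

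The terms $k=0$ and $x=1$ coincide, and the terms $k\ge1$ vanish for $h\le1$. It follows that

$$V_g(h)=\begin{cases}\rho^kK(2^k/h),&\lambda2^k\le h\le\lambda2^{k+1},\ k\ge0,\\(1-\sigma)(2\sigma h)^\kappa,&\lambda g\le h\le\lambda,\\g^\kappa K(g/h),&h\le\lambda g.\end{cases}$$

*Step 3: Integration.* Integrating the three cases and using (3),

$$\int_0^\infty V_g(h)\frac{dh}h=\frac{\ln(1/\sigma)}{2(1-\rho)}+\frac{(1-\sigma)(1-g^\kappa)}\kappa+g^\kappa\big[\ln(1/\sigma)-(1-\sigma)\big].$$

The average of $g^\kappa$ over $g=x_1,\dots,x_n$ tends to $1-\sigma$. Since $\sigma/\kappa=1-\sigma$, the average of the right side tends to $\ln(1/\sigma)\,v_\infty$. By (8), $\limsup_n\langle\bar\Pi\rangle/v_0\le c^*$. □

**Proof of Theorem 1: Upper Bound.** Mazur's theorem states that a continuous convex function on an open convex subset of a separable Banach space is Gâteaux differentiable on a dense subset (Phelps 1993, Theorem 1.20). Apply it to $-\Psi$. For $\varepsilon\in(0,1)$, we obtain $f\in\mathcal C$ with $1-\varepsilon\le f\le1+\varepsilon$ at which $\Psi$ has a derivative $\pi$, a continuous linear functional on $\mathcal C$.

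Monotonicity makes $\pi$ positive, and homogeneity gives $\pi(f)=\Psi(f)$. Therefore

$$(1-\varepsilon)\pi(1)\le\pi(f)=\Psi(f)\le(1+\varepsilon)\Psi(1). \tag{9}$$

Take the template of Lemma 6. Multiply its weights by a small $\eta>0$, and stretch its windows, dates, and sets $E_j$ by $2^u$. The result is a template with value $\eta v_0$ and profiles $\eta\Pi_j^u$, where $\Pi_j^u(\beta)=\Pi_j(2^{-u}\beta)$. By (4),

$$\frac1n\sum_{j=1}^n\frac{\Psi(f)-\Psi(f-\eta\Pi_j^u)}\eta\ge v_0 .$$

Letting $\eta\downarrow0$ gives $\pi(\bar\Pi^u)\ge v_0$ for every $u$, where $\bar\Pi^u=\frac1n\sum_j\Pi^u_j$. The map $u\mapsto\bar\Pi^u$ is continuous into $\mathcal C$, and its integral over $[0,1]$ is the constant function $\langle\bar\Pi\rangle$. Hence $\pi(1)\langle\bar\Pi\rangle\ge v_0$, and so $\pi(1)\ge1/(c^*+\varepsilon)$.

Combining this with (9) and letting $\varepsilon\downarrow0$ gives $\Psi(1)\ge1/c^*$. Lemma 4 now yields $\inf R^{\rm nest}/R^*\le c^*$. □

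**Proof of Theorem 2.** For the upper bound, take segments $k=n,n-1,\dots,0$ with unit weights and windows $\frac232^k$. The dates $\frac232^k\mathbb Z$, under a common uniform shift, give $v\ge1+n/2$.

At base $1$, each of the $n+2$ grid points $\frac12,1,\dots,2^n$ contributes at most $K(2/3)=K(4/3)=1/3$. Smaller points contribute nothing, and larger points contribute at most $1/3$ in total. Thus $P(1)\le(n+3)/3$. Apply Lemma 4 and let $n\to\infty$.

For the lower bound, use Lemma 2(a) with $\beta=1$. Draw $s\in[2/3,4/3]$ from the distribution function

$$\Phi(y)=\begin{cases}6y-4,&2/3\le y\le3/4,\\2y/3,&3/4\le y\le1,\\y-1/3,&1\le y\le4/3.\end{cases}$$

Direct integration gives $\int_{2/3}^1\Phi=1/6$ and $\mathbb Es=8/9$.

After rescaling by a power of two, a window has length $x\in[1,2]$. It faces $\mathbb E\mu_X$, where $X=s$ with probability $2-x$ and $X=2s$ with probability $x-1$. The distribution function of $X$ is

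$$F(y)=(2-x)\Phi(y)+(x-1)\Phi(y/2).$$

As in Theorem 1, it suffices to verify (2) with $\ell=x$ and $c=2/3$. Here $H$ is continuously differentiable, with $H(0)=0$ and $H'(a)=F(x+a)-F(a)-2/3$.

*Step 1: $H$ is nondecreasing on $[0,2/3]$.* On this interval $F(a)=0$, so $H'(a)\ge F(x)-2/3$. Substitution gives

$$F(x)-\frac23=\begin{cases}(x-1)(4/3-x),&1\le x\le4/3,\\3(x-4/3)^2,&4/3\le x\le3/2,\\(2-x)^2/3,&3/2\le x\le2.\end{cases}$$

All three expressions are nonnegative.

*Step 2: $H(x)\ge0$.* Let $z=x-4/3$. If $z\le0$, then $2s\ge x$ and $\mathbb E(s-x)^+=z^2/2$. By (7),

$$\begin{aligned}H(x)&=(2-x)\Big[\frac89-2\,\mathbb E(s-x)^+\Big]+2(x-1)\,\mathbb E(x-s)^+-\frac{2x}3\\&=2z^2-2(3-2x)\,\mathbb E(s-x)^+=(2x-1)z^2\ge0 .\end{aligned}$$

If $z\ge0$, then $s\le x$, and

$$\begin{aligned}H(x)&=\frac89(2-x)+(x-1)\Big[2x-\frac{16}9-2\,\mathbb E(x-2s)^+\Big]-\frac{2x}3\\&=2z^2-2\Big(z+\frac13\Big)\mathbb E(x-2s)^+ .\end{aligned}$$

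The quantity $\mathbb E(x-2s)^+=\int_{4/3}^x\Phi(y/2)\,dy$ is at most $3z^2/2$, because $\Phi$ has slope at most $6$. It is also at most $z/2$, because it is convex in $z$, vanishes at $z=0$, and equals $1/3$ at $z=2/3$. The first bound gives $H(x)\ge0$ for $z\le1/3$, and the second gives it for $z\ge1/3$.

*Step 3: Intermediate values.* Let $a_0=8/3-x$. For $a\ge a_0$, we have $F(x+a)=1$, so $H$ is concave there.

Suppose that $x\le11/7$ and $2/3<a<\min\{a_0,x\}$. Then $a<4/3$, so the density of $X$ at $a$ is at least $\frac23(2-x)$. Since $x+a>5/3$, its density at $x+a$ is at most $\frac12(x-1)\le\frac23(2-x)$. Thus $H$ is concave on all of $[2/3,x]$.

Suppose instead that $\delta=2-x<3/7$. For $2/3\le a\le a_0=2/3+\delta$, we have $a<4/3$ and $x+a>2$. Therefore

$$1-F(x+a)+F(a)\le\frac{(1-\delta)(a_0-a)}2+\delta\max\Big\{\frac{2a}3,\ a-\frac13\Big\}.$$

The right side is convex in $a$. Its values at $a=2/3$ and $a=a_0$ increase with $\delta\in[0,3/7]$, so they are at most $46/147$ and $16/49$, respectively. Both are below $1/3$. Hence $H'\ge0$ on $[2/3,a_0]$.

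In either case, $H$ is nondecreasing on an initial part of $[0,x]$ and concave on the rest. Since $H(0)=0$ and $H(x)\ge0$, condition (2) holds. Lemmas 3 and 1(b) give $R^{\rm pow}\ge\frac23R^*$. □

**Proof of Proposition 2.** For $j=0,\dots,n$, let segment $j$ have window $2^{n-j}$, valuation $M^j$, and mass $M^{-j}$. Let $\mathcal D$ be the set of these valuations.

The nested sales policy with $T=2^n$ and $q_j=M^j$ always charges segment $0$ its valuation, and it charges each other segment its valuation half of the time. Hence $R^*\ge1+n/2$.

For every price $p$, we have $\sum_\ell r_\ell(p)\le M/(M-1)$. A policy with at most $k$ prices therefore earns at most $kM/(M-1)$. Take $M$ large. □
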